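# What De-Randomization and Local Exchanges Buy in Dynamic Assortment Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fadin and Topaloglu (2026) improve an inventory-agnostic policy by exchanging one assortment at a time. They prove that one pass of exchanges removes the randomness of a policy without losing revenue, and that a policy with no improving exchange earns at least half as much as the best sampling-based policy. We ask how much the exchanges actually gain. For stationary non-degenerate problems with $T$ time periods, we show that they implicitly solve a newsvendor problem for each product. This determines, up to $O(1)$, the revenue of every locally-optimal policy and of the de-randomized linear programming policy. Outside a knife-edge case, both beat the linear programming policy by order $\sqrt T$. For arbitrary arrivals, we find the exact worst-case ratio between a locally-optimal policy and the optimal adaptive policy, given the smallest inventory $c$ and the largest purchase probability $p$. The ratio is at least $\frac12$, tends to $1-e^{-c}c^c/c!$ as $p\to0$, and tends to one as $c\to\infty$ if and only if $p<1$. We also show that searching beyond the support can forfeit revenue of order $\sqrt T$, and that de-randomization can lower inventory-aware revenue by the same order.

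## 1. Introduction

A firm sells limited inventories to a stream of customers and chooses an assortment for each one. A standard approach solves a linear program and samples the assortments from its solution. Fadin and Topaloglu (2026) observe that the expected revenue of such a policy is easy to compute when demand for a sold-out product is lost. One can therefore replace its assortments, one at a time, by the best deterministic ones. A single pass de-randomizes the policy, and repeated exchanges lead to a locally-optimal policy.

Their theory says that the pass loses nothing and that a local optimum loses at most half. Their experiments show much more. One pass takes the linear programming policy from 90.4% of the upper bound to between 92.9% and 98.7%, depending on the assortments searched. This raises the question that we study: *how much revenue do the exchanges gain, and how close to optimal are the policies that they produce?*

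**Technical Contributions:** Our answers rest on one inequality, which turns the stock-out probabilities of a policy into bid prices for the linear program.

*Gain from De-Randomization.* Consider a stationary non-degenerate problem. If product $i$ has revenue $r_i$ and a binding inventory constraint, then the linear programming policy loses $r_i/\sqrt{2\pi}$ per standard deviation of its demand. After one pass within the support, $1/\sqrt{2\pi}$ is replaced by the normal density at the fractile $\beta_i/r_i$, where $\beta_i$ is the dual price. The same holds at every local optimum, and no sampling-based inventory-agnostic policy has a smaller coefficient. If the fluid solution is unique and randomizes for only one customer type, then a single pass comes within $O(1)$ of the best such policy.

*Exact Guarantees for Locally-Optimal Policies.* We find the worst-case ratio against the optimal adaptive policy for all $c$ and $p$, with matching multinomial logit instances. The earlier half-approximation, combined with the guarantee of the linear programming policy, gives $0.316$ for unit inventories and never more than $\frac12$. Our ratio is never less than $\frac12$. For $c=10$ and $p=0.1$, the guarantee rises from $0.437$ to $0.868$. For fixed $p<1$, every local optimum is asymptotically optimal.

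*Two Ways to Lose Revenue.* We give an instance on which a pass over all assortments is worse, by order $\sqrt T$, than a pass within the support. On another instance, de-randomization roughly triples the regret once sold-out products are dropped from the assortments.

**Related Literature:** The closest work is Fadin and Topaloglu (2026), whose model and algorithms we use unchanged. Their half-approximation builds on Hassani et al. (2017). The linear program is due to Gallego et al. (2004) and Liu and van Ryzin (2008). Guarantees for sampling from it appear in Ma et al. (2021), who also de-randomize by simulation, and in Sun et al. (2024). Feldman et al. (2026) and Sun and Udwani (2026) study non-adaptive assortments when inventories are also decisions. Policies that react to inventories can have bounded regret (Jasin and Kumar 2012), whereas ours fix all assortments in advance. To our knowledge, the gain from de-randomization has not been quantified before.

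Several of our ideas have precedents. Valuing a unit at its revenue times a stock-out probability goes back to Littlewood (1972), and the normal newsvendor formula is classical. Adding up the inequalities for single deviations is the smoothness argument of Roughgarden (2015). Cominetti et al. (2019) parameterize the price of anarchy of congestion games by the largest participation probability and show that equal probabilities are the worst case. Corollary 1 of Paccagnan and Marden (2018) gives our secondary ratio, the one against the best sampling-based policy, when all inventories are equal and all purchase probabilities are $0$ or $p$. These two exact analyses compare with the best non-adaptive solution, while our main ratio compares with the optimal adaptive policy.

**Organization:** Section 2 gives the model and Section 3 the basic inequality. Section 4 computes the gain from de-randomization. Section 5 gives the worst-case guarantees. Section 6 has the two examples.

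## 2. Model

There are $n$ products, $m$ customer types and $T$ time periods. Product $i$ has revenue $r_i>0$ and integer inventory $c_i\ge1$. Independently across time periods, the customer at time period $t$ has type $j$ with probability $\lambda_{jt}$. Offered assortment $S$, she chooses product $i\in S$ with probability $\phi_{ij}(S)$. We assume substitutability, so $\phi_{ij}(S)$ does not decrease when other products are removed from $S$.

Unless we call it adaptive, a *policy* $\mu$ is a collection of independent random assortments $S_{jt}$, one for each type and time period. Demand for a sold-out product is lost. The demand $B_{it}$ for product $i$ at time period $t$ is Bernoulli with parameter $p_{it}=\sum_j\lambda_{jt}\mathbb E\,\phi_{ij}(S_{jt})$. Let $D_i=\sum_tB_{it}$, with mean $Q_i$ and standard deviation $\sigma_i$. We add a superscript when the policy is not clear from context. The expected revenue is
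$$\mathsf{rev}(\mu)=\sum_ir_i\,\mathbb E\min\{c_i,D_i\}.$$
Let $p\in(0,1]$ be an upper bound on $\sum_j\lambda_{jt}\phi_{ij}(\{i\})$ over all $i$ and $t$, so that $p_{it}\le p$ under every policy.

The policy $M_{jt}(\mu,S)$ replaces $S_{jt}$ with the fixed assortment $S$. The total improvement available from single exchanges is
$$\mathsf{gap}(\mu)=\sum_{j,t}\Big(\max_S\mathsf{rev}(M_{jt}(\mu,S))-\mathsf{rev}(\mu)\Big)\ge0.$$
A deterministic policy with $\mathsf{gap}(\mu)=0$ is *locally-optimal*. The *support method* goes through $t=1,\dots,T$ and, for each $j$, replaces $S_{jt}$ with the best assortment in its support. The *global method* does the same but searches over all assortments.

Let $\mathsf{opt}^{\sf det}$ be the revenue of the best policy, which can be taken to be deterministic. Let $\mathsf{opt}$ be the revenue of the best adaptive policy. Given a distribution $x_j$ over assortments for each type, set $Q_i(x)=\sum_{t,j,S}\lambda_{jt}x_j(S)\phi_{ij}(S)$. The choice-based deterministic linear program is
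$$Z=\max_x\Big\{\sum_ir_iQ_i(x):\ Q_i(x)\le c_i\ \ \forall i\Big\}.$$
It is known that $\mathsf{opt}^{\sf det}\le\mathsf{opt}\le Z$. Fix an optimal solution $x^*$. The linear programming policy $\mu^{\sf LP}$ samples each $S_{jt}$ from $x^*_j$.

## 3. Stock-Out Probabilities as Bid Prices

Let $H_{it}=\mathbb P\{D_i-B_{it}<c_i\}$. A demand at time period $t$ adds a sale exactly when $D_i-B_{it}<c_i$. Thus, as in Fadin and Topaloglu (2026),
$$\mathsf{rev}(M_{jt}(\mu,S))-\mathsf{rev}(\mu)=\lambda_{jt}\sum_ir_iH_{it}\big(\phi_{ij}(S)-\mathbb E\,\phi_{ij}(S_{jt})\big).\tag{1}$$
We call $r_iH_{it}$ the *adjusted revenue*. Since $B_{it}\in\{0,1\}$,
$$\mathbb P\{D_i<c_i\}\le H_{it}\le\mathbb P\{D_i\le c_i\}.\tag{2}$$

**Proposition 3.1 (Exchange Inequality).** *For any policies $\mu$ and $\nu$, with $D_i$ the demand under $\mu$,*
$$\sum_ir_i\Big(c_i\,\mathbb P\{D_i>c_i\}+Q_i^\nu\,\mathbb P\{D_i<c_i\}\Big)\le\mathsf{rev}(\mu)+\mathsf{gap}(\mu).$$
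*If $\nu=\mu$, then the term $\mathsf{gap}(\mu)$ can be omitted.*

*Proof.* Average (1) over $S$ distributed as $S^\nu_{jt}$, and add over $j$ and $t$. This gives $\sum_ir_i\sum_tH_{it}(p^\nu_{it}-p_{it})\le\mathsf{gap}(\mu)$, and the left side is zero if $\nu=\mu$. By (2), $\sum_tH_{it}p^\nu_{it}\ge Q_i^\nu\,\mathbb P\{D_i<c_i\}$. By independence,
$$\sum_tH_{it}p_{it}=\sum_t\mathbb P\{B_{it}=1,\,D_i\le c_i\}=\mathbb E\{D_i\mathbf 1(D_i\le c_i)\}=\mathbb E\min\{c_i,D_i\}-c_i\,\mathbb P\{D_i>c_i\}.$$
Combining the three relations gives the result. ∎

Taking $\nu=\mu^{\sf LP}$ shows that every locally-optimal policy satisfies $Z-\mathsf{rev}(\mu)\le\sum_ir_ic_i\,\mathbb P\{D_i=c_i\}$. So a local optimum can be poor only if demand is likely to equal inventory exactly.

## 4. Gain from De-Randomization

In this section, $\lambda_{jt}=\lambda_j>0$, $c_i=b_iT$ with $b_i\in(0,1]$, and $p<1$. We let $T$ grow with all other data fixed, so $x^*$ does not depend on $T$. Constants in $O(\cdot)$ depend only on the fixed data.

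Let $\Omega_j$ be the support of $x_j^*$. For $\gamma$ in the box $\Gamma=\prod_i[0,r_i]$, define
$$R_j(S,\gamma)=\sum_i(r_i-\gamma_i)\phi_{ij}(S),\qquad J(\gamma)=\sum_ib_i\gamma_i+\sum_j\lambda_j\max_SR_j(S,\gamma).$$
Define $J_\Omega$ in the same way, with each maximum restricted to $\Omega_j$. Averaging over $x^*$ gives $Z/T\le J_\Omega\le J$. By duality, $\min_{\gamma\ge0}J(\gamma)=Z/T$. This minimum is attained in $\Gamma$, because lowering $\gamma_i>r_i$ to $r_i$ leaves the maxima unchanged under substitutability.

We make the non-degeneracy assumption that *$J_\Omega$ has a unique minimizer $\beta$ in $\Gamma$.* It holds whenever $x^*$ is a non-degenerate basic solution. It implies $J(\beta)=Z/T$. Since $J_\Omega$ is piecewise linear and convex, there is $\eta>0$ with
$$J(\gamma)\ge J_\Omega(\gamma)\ge Z/T+\eta\|\gamma-\beta\|\qquad\forall\gamma\in\Gamma.\tag{3}$$

Let $\Phi$ be the standard normal distribution function. Set $\psi(\alpha)=\Phi'(\Phi^{-1}(\alpha))$, with $\psi(0)=\psi(1)=0$. Its unique maximum is $\psi(\frac12)=1/\sqrt{2\pi}$. With $\alpha_i=\beta_i/r_i$, define
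$$\mathsf{reg}(\mu)=Z-\mathsf{rev}(\mu),\qquad\Lambda(\mu)=\sum_ir_i\,\sigma_i^\mu\,\psi(\alpha_i).$$

**Theorem 4.1 (Newsvendor Formula).** *Every policy satisfies $\mathsf{reg}(\mu)\ge\Lambda(\mu)-\sum_ir_i$. If $\mu$ is obtained from $\mu^{\sf LP}$ by the support method, or if $\mu$ is any locally-optimal policy, then*
$$\mathsf{reg}(\mu)=\Lambda(\mu)+O(1).$$

Let $\mathcal B$ be the set of products with $Q_i(x^*)=c_i$.

**Corollary 4.2 (Size of the Gain).** *Let $\mu$ be either kind of policy in the second part of Theorem 4.1.*

*(a) We have*
$$\mathsf{rev}(\mu)-\mathsf{rev}(\mu^{\sf LP})\ge\sqrt T\sum_{i\in\mathcal B}r_i\sqrt{b_i(1-b_i)}\,\big(\psi(\tfrac12)-\psi(\alpha_i)\big)-O(1).$$

*(b) We have $\mathsf{reg}(\mu)\le(Z-\mathsf{opt}^{\sf det})/\sqrt{1-p}+O(1)$.*

*(c) If $x^*$ is the unique maximizer of $\sum_ir_i\min\{c_i,Q_i(x)\}$ over all $x$, and $|\Omega_j|>1$ for at most one type, then $\mathsf{rev}(\mu)\ge\mathsf{opt}^{\sf det}-O(1)$.*

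Thus, the gain has order $\sqrt T$ unless every binding product has a dual price of exactly half its revenue. If every dual price is $0$ or $r_i$, then one pass already yields bounded regret.

**Proof of Theorem 4.1:**

We split the regret into reduced costs and newsvendor costs. We then show that the newsvendor costs are nearly minimal when the stock-out probabilities $s_i=\mathbb P\{D_i\ge c_i\}$ are close to $\alpha_i$. Lastly, we use Proposition 3.1 to show that exchanges keep gaining revenue until this happens. Define
$$\Delta_j(S)=\max_{S'}R_j(S',\beta)-R_j(S,\beta),\qquad W_i=\mathbb E\big\{\alpha_i(c_i-D_i)^++(1-\alpha_i)(D_i-c_i)^+\big\}.$$
By complementary slackness, $\Delta_j=0$ on $\Omega_j$, and $\alpha_i=0$ for $i\notin\mathcal B$.

**Lemma 4.3 (Regret Decomposition).** *Every policy satisfies $\mathsf{reg}(\mu)=\sum_{j,t}\lambda_j\mathbb E\,\Delta_j(S_{jt})+\sum_ir_iW_i$.*

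*Proof.* We have $\mathbb E\min\{c_i,D_i\}=\alpha_ic_i+(1-\alpha_i)Q_i-W_i$. Hence $\mathsf{rev}(\mu)=\sum_i\beta_ic_i+\sum_{j,t}\lambda_j\mathbb E\,R_j(S_{jt},\beta)-\sum_ir_iW_i$. Subtract this from $Z=TJ(\beta)$. ∎

Note that $W_i\ge\min\{\alpha_i,1-\alpha_i\}|Q_i-c_i|$ and $\sigma_i^2=\sum_tp_{it}(1-p_{it})$. So if $\mathsf{reg}(\mu)=O(\sqrt T)$ and $0<\alpha_i<1$, then
$$Q_i=c_i+O(\sqrt T),\qquad(1-p)Q_i\le\sigma_i^2\le Q_i(1-Q_i/T).\tag{4}$$

*Normal Approximation.* Let $D$ be a sum of independent Bernoulli variables with mean $Q$ and standard deviation $\sigma>0$, and let $\zeta$ be standard normal. The absolute third central moments of the summands add up to at most $\sigma^2$. The Berry–Esseen theorem (Shevtsova 2010) and its $L^1$ version (Goldstein 2010) therefore give
$$\sup_y\big|\mathbb P\{D\le y\}-\mathbb P\{Q+\sigma\zeta\le y\}\big|\le1/\sigma,\qquad\big|\mathbb Eh(D)-\mathbb Eh(Q+\sigma\zeta)\big|\le1\tag{5}$$
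for every 1-Lipschitz function $h$. Also, if $Q<c$, then the inequality $(y-a)^+\le y^2/(4a)$ for $a>0$ gives $\mathbb E(D-c)^+\le\sigma^2/(4(c-Q))$. Using (5) for binding products and the last bound for the others, we get
$$\mathsf{reg}(\mu^{\sf LP})=\sum_ir_i\,\mathbb E(D_i-c_i)^+=\sqrt T\sum_{i\in\mathcal B}r_i\sqrt{b_i(1-b_i)}\,\psi(\tfrac12)+O(1).\tag{6}$$

**Lemma 4.4 (Newsvendor Costs).** *There are constants $C,\epsilon>0$ such that the following hold for all large $T$, all policies and all products.*

*(i) $W_i\ge\sigma_i\psi(\alpha_i)-1$.*

*(ii) $\mathbb P\{D_i=c_i\}\le C/\sqrt T$.*

*(iii) If $|s_i-\alpha_i|\le\epsilon$, then $W_i\le\sigma_i\psi(\alpha_i)+C+C\sqrt T\,|s_i-\alpha_i|$.*

*Proof.* We drop the index $i$. Let $G_\alpha(z)=\Phi'(z)+z(\Phi(z)-\alpha)$. Its derivative is $\Phi(z)-\alpha$, so its infimum is $\psi(\alpha)$. If $\sigma>0$, then (5) gives
$$|W-\sigma G_\alpha(z)|\le1,\qquad\text{where }z=(Q-c)/\sigma.\tag{7}$$
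This proves (i), which is trivial if $\sigma=0$.

Suppose that $Q<c/2$. Since $\sigma^2\le Q$, Chebyshev's inequality gives $s\le2/c$, and (ii) follows. If $\alpha>0$, then take $\epsilon<\alpha/2$, so the hypothesis of (iii) fails for large $T$. If $\alpha=0$, then $W\le\sigma^2/(4(c-Q))\le\frac14$.

Suppose that $Q\ge c/2$. Then $(1-p)c/2\le\sigma^2\le T$. By (5), both $s$ and $\mathbb P\{D>c\}$ are within $1/\sigma$ of $\Phi(z)$, which gives (ii). For (iii), it is enough by (7) to show that $G_\alpha(z)-\psi(\alpha)=O(|\Phi(z)-\alpha|)$ when $\Phi(z)$ is near $\alpha$. For $0<\alpha<1$, this holds because $G_\alpha\circ\Phi^{-1}$ is smooth near $\alpha$. For $\alpha=0$ and $z\le0$, the Mills ratio bound $\Phi\le\sqrt{\pi/2}\,\Phi'$ on $(-\infty,0]$ gives $G_0(z)=\int_{-\infty}^z\Phi\le\sqrt{\pi/2}\,\Phi(z)$. The case $\alpha=1$ follows from $G_1(z)=G_0(-z)$. ∎

Lemmas 4.3 and 4.4(i) give the first part of the theorem. For the second part, define the bid prices $\gamma^\mu\in\Gamma$ by $\gamma_i^\mu=r_is_i^\mu$.

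*Locally-Optimal Policies.* Apply Proposition 3.1 with a policy $\nu$ that always offers type $j$ a maximizer of $R_j(\cdot,\gamma^\mu)$. Using Lemma 4.4(ii), we obtain
$$TJ(\gamma^\mu)\le\mathsf{rev}(\mu)+\sum_ir_ic_i\,\mathbb P\{D_i=c_i\}\le Z+O(\sqrt T).$$
By (3), $s_i=\alpha_i+O(1/\sqrt T)$. Lemma 4.4(iii) then gives $\sum_ir_iW_i\le\Lambda(\mu)+O(1)$.

By (2) and Lemma 4.4(ii), the adjusted revenues are $r_i-\beta_i+O(1/\sqrt T)$. By (1), each $S_{jt}$ is optimal for these revenues, so $\Delta_j(S_{jt})=O(1/\sqrt T)$. The function $\Delta_j$ takes finitely many values, none depending on $T$. Hence $\Delta_j(S_{jt})=0$ for large $T$, and Lemma 4.3 gives the result.

*The Support Method.* Let $\mu^t$ be the policy after time period $t$ is processed, with $\mu^0=\mu^{\sf LP}$. Set
$$\delta_t=\mathsf{rev}(\mu^t)-\mathsf{rev}(\mu^{t-1})\ge0,\qquad e_t=\mathsf{reg}(\mu^t)-\Lambda(\mu^t).$$
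By (6), every $\mu^t$ has regret $O(\sqrt T)$. Each $\mu^t$ offers type $j$ only assortments in $\Omega_j$, so the first sum in Lemma 4.3 is zero.

Fix $t$, and let $\gamma$, $H_{it}$ and $Q_i$ refer to $\mu^{t-1}$. The values $H_{it}$ do not change while time period $t$ is processed. Put $V_j(S)=\sum_ir_iH_{it}\phi_{ij}(S)$, and let $x_{\min}$ be the smallest positive entry of $x^*$. By (1),
$$\delta_t=\sum_j\lambda_j\sum_{S\in\Omega_j}x_j^*(S)\Big(\max_{\Omega_j}V_j-V_j(S)\Big)\ge x_{\min}\sum_j\lambda_j\Big(\max_{\Omega_j}V_j-\min_{\Omega_j}V_j\Big).$$
By (2) and Lemma 4.4(ii), $V_j(S)=R_j(S,\gamma)+O(1/\sqrt T)$. Also, $\sum_i(r_i-\gamma_i)Q_i\ge T\sum_j\lambda_j\min_{\Omega_j}R_j(\cdot,\gamma)$. Therefore,
$$TJ_\Omega(\gamma)\le\sum_i\big(\gamma_ic_i+(r_i-\gamma_i)Q_i\big)+\frac{T\delta_t}{x_{\min}}+O(\sqrt T)\le Z+\frac{T\delta_t}{x_{\min}}+O(\sqrt T).$$
The second inequality uses Proposition 3.1 with both policies equal to $\mu^{t-1}$, along with Lemma 4.4(ii). By (3), $\|\gamma-\beta\|=O(\delta_t+1/\sqrt T)$.

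It follows that, for some constant $C_1\ge1$,
$$e_{t-1}\le C_1+C_1\sqrt T\,\delta_t.\tag{8}$$
Indeed, if $|s_i-\alpha_i|\le\epsilon$ for all $i$ under $\mu^{t-1}$, then (8) follows from Lemmas 4.3 and 4.4(iii). Otherwise, $\delta_t$ is bounded below by a positive constant for large $T$, while $e_{t-1}\le\mathsf{reg}(\mu^0)=O(\sqrt T)$.

Processing one time period changes each $\sigma_i^2$ by at most $\frac14$. By (4), $\sigma_i$ has order $\sqrt T$ whenever $\psi(\alpha_i)>0$. So $|\Lambda(\mu^t)-\Lambda(\mu^{t-1})|\le C_2/\sqrt T$ for some constant $C_2$. Together with (8), this gives
$$e_t\le e_{t-1}-\delta_t+\frac{C_2}{\sqrt T}\le\Big(1-\frac1{C_1\sqrt T}\Big)e_{t-1}+\frac{1+C_2}{\sqrt T}.$$
Iterating, $e_T\le\exp(-\sqrt T/C_1)\,\mathsf{reg}(\mu^0)+C_1(1+C_2)=O(1)$. ∎

*Proof of Corollary 4.2.* Let $\mu^*$ be a deterministic policy with revenue $\mathsf{opt}^{\sf det}$. Both $\mu$ and $\mu^*$ have regret $O(\sqrt T)$, so (4) applies to both. For $0<\alpha_i<1$, it gives $\sigma_i^\mu\le\sqrt{Tb_i(1-b_i)}+O(1)$. With (6) and the theorem, this proves (a). It also gives $\sigma_i^\mu\le\sqrt{c_i}+O(1)$ and $\sigma_i^{\mu^*}\ge\sqrt{(1-p)c_i}-O(1)$. With the two parts of the theorem, this proves (b).

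For (c), take any deterministic policy $\nu$ with regret $O(\sqrt T)$. Let $x_j^\nu(S)$ be the fraction of time periods in which it offers $S$ to type $j$. By Jensen's inequality, $\mathsf{rev}(\nu)/T\le\sum_ir_i\min\{b_i,Q_i(x^\nu)/T\}$. The right side is a fixed piecewise linear concave function of $x^\nu$, with unique maximizer $x^*$ and maximum $Z/T$. Hence $\|x^\nu-x^*\|=O(1/\sqrt T)$.

At most one type is randomized by $x^*$. So $x^*$ determines, up to $O(\sqrt T)$, the number of time periods in which $\nu$ uses each tuple $(S_{1t},\dots,S_{mt})$. It thus determines each $(\sigma_i^\nu)^2$ up to $O(\sqrt T)$ and, by (4), it determines $\Lambda(\nu)$ up to $O(1)$. Therefore, $\mathsf{reg}(\mu)=\Lambda(\mu^*)+O(1)\le\mathsf{reg}(\mu^*)+O(1)$. ∎

## 5. Exact Performance Guarantees for Locally-Optimal Policies

We now drop all assumptions of Section 4. Let $\mathcal I(c,p)$ be the class of instances with purchase probability bound $p$ and all inventories at least $c$. Let $X_k$ be binomial with parameters $k$ and $p$, and set
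$$A_k=\mathbb E(1-X_k/c)^+,\qquad P_k=\mathbb P\{X_k=c\},\qquad u_k=\mathbb P\{X_k<c\},\qquad K=\lfloor c/p\rfloor.$$
The sequence $A_k$ is non-increasing. Since $P_k=P_{k-1}\,k(1-p)/(k-c)$ for $k>c$, the sequence $P_k$ is largest at $k=K$. We will use the identities
$$\mathbb E\{X_k\mathbf 1(X_k\le c)\}=kp\,u_{k-1}=kp\,u_k+pcP_k=c\,(u_k+P_k-A_k),\tag{9}$$
where all terms are zero for $k=0$. The first holds by symmetry of the trials. The second uses $u_{k-1}-u_k=p\,\mathbb P\{X_{k-1}=c-1\}=cP_k/k$. The last expression equals the first by the definition of $A_k$.

With $w$ ranging over the distributions on $\{0,\dots,K\}$, define
$$\rho(c,p)=1-\max_w\min\Big\{\sum_kw_kA_k,\ \sum_kw_kP_k\Big\},\qquad\kappa(c,p)=\max_{c\le k\le K}\frac{P_k}{1-A_k}.$$

**Theorem 5.1 (Exact Performance of Locally-Optimal Policies).** *On every instance in $\mathcal I(c,p)$, every policy satisfies*
$$\mathsf{rev}(\mu)+\mathsf{gap}(\mu)\ge\max\Big\{\rho(c,p)\,Z,\ \frac{\mathsf{opt}^{\sf det}}{1+p\,\kappa(c,p)}\Big\}.$$
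*Both constants are best possible. Over the multinomial logit instances in $\mathcal I(c,p)$ and their locally-optimal policies, the infimum of $\mathsf{rev}(\mu)/\mathsf{opt}$ is $\rho(c,p)$, and the infimum of $\mathsf{rev}(\mu)/\mathsf{opt}^{\sf det}$ is $1/(1+p\,\kappa(c,p))$.*

**Corollary 5.2 (Explicit Bounds).** *We have $\kappa(c,p)\le1$ and*
$$\max\Big\{\frac12,\ 1-P_K\Big\}\le\rho(c,p)\le1-\frac{P_K}{1+pP_K}.$$
*In particular, $\rho(c,1)=\frac12$ and $\lim_{p\to0}\rho(c,p)=1-e^{-c}c^c/c!$. For fixed $p<1$, we have $1-\rho(c,p)\sim1/\sqrt{2\pi c(1-p)}$ as $c\to\infty$.*

*Proof.* The bound on $\kappa$ and the lower bound on $\rho$ follow from $A_k+P_k\le1$ and $P_k\le P_K$. By (9), $cA_K=(c-Kp)u_K+c(1-p)P_K$. Since $(K+1)p>c$, the probability mass function of $X_K$ is non-decreasing on $\{0,\dots,c\}$, so $u_K\le cP_K$. As $0\le c-Kp<p$, we get
$$(1-p)P_K\le A_K\le P_K.\tag{10}$$
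Put weight $1/(1+P_K-A_K)$ on $K$ and the rest on $0$. Both sums in the definition of $\rho$ then equal $P_K/(1+P_K-A_K)\ge P_K/(1+pP_K)$. The limits follow from the Poisson limit theorem and Stirling's formula. ∎

The limit $1-e^{-c}c^c/c!$ is the familiar guarantee of $\mu^{\sf LP}$. A single product with Poisson demand shows that even adaptive policies cannot guarantee more relative to $Z$.

The theorem also bounds the number of exchanges needed. The best exchange gains at least $\mathsf{gap}(\mu)/(mT)\ge(\rho Z-\mathsf{rev}(\mu))/(mT)$. So, from any initial policy, $\lceil mT\ln(1/\epsilon)\rceil$ best exchanges yield revenue at least $(1-\epsilon)\rho Z$. The same holds in expectation if each step re-optimizes a uniformly chosen pair $(j,t)$.

**Proof of Theorem 5.1:**

We first reduce arbitrary demands to binomial ones. We then derive the two guarantees from Proposition 3.1 and construct matching instances.

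**Lemma 5.3 (Reduction to Binomial Demands).** *Let $D$ be a sum of independent Bernoulli variables with parameters at most $p$. Then $D$ is a mixture of the variables $X_k$. Moreover, for each integer $c'\ge c$, there is a distribution $w$ on $\{0,\dots,K\}$ with*
$$\mathbb E(1-D/c')^+\le\sum_kw_kA_k,\qquad\mathbb P\{D=c'\}\le\sum_kw_kP_k.$$

*Proof.* A Bernoulli variable with parameter $q\le p$ is the product of independent Bernoulli variables with parameters $q/p$ and $p$. Conditioning on the first factors gives the first claim.

Let $Y=(D-(c'-c))^+$. It counts the successes after the first $c'-c$, so it is also a mixture of the variables $X_k$. We have $(1-D/c')^+\le(1-Y/c)^+$, and $D=c'$ exactly when $Y=c$. Take the mixing distribution of $Y$ and move all mass above $K$ to $K$. This decreases neither sum. ∎

*Guarantee against the Linear Program.* We may assume that $Z>0$. Let $w^i$ be the distribution that the lemma gives for $D_i$ and $c_i$. Set $Q_i^*=Q_i(x^*)\le c_i$ and $w=\sum_i(r_iQ_i^*/Z)\,w^i$. The definition of $\mathsf{rev}$ and Proposition 3.1 give, respectively,
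$$\mathsf{rev}(\mu)\ge\sum_ir_iQ_i^*\big(1-\mathbb E(1-D_i/c_i)^+\big)\ge Z\Big(1-\sum_kw_kA_k\Big),$$
$$\mathsf{rev}(\mu)+\mathsf{gap}(\mu)\ge\sum_ir_iQ_i^*\,\mathbb P\{D_i\ne c_i\}\ge Z\Big(1-\sum_kw_kP_k\Big).$$
At least one of the two right sides is $\rho Z$ or more.

*Guarantee against the Best Sampling-Based Policy.* The sequence $f_k=\mathbb E\min\{c,X_k\}$ has non-increasing increments $f_{k+1}-f_k=pu_k$. So, by (9), for all $k$ and $k'$,
$$f_{k'}\le f_k+(k'-k)pu_k=c\,\mathbb P\{X_k>c\}+k'p\,u_k+pcP_k.$$
This holds with any $c_i$ in place of $c$. Let $\nu$ be the best policy. Average $k$ and $k'$ independently over the mixing distributions of $D_i$ and $D_i^\nu$ to get
$$\mathbb E\min\{c_i,D_i^\nu\}\le c_i\,\mathbb P\{D_i>c_i\}+Q_i^\nu\,\mathbb P\{D_i<c_i\}+pc_i\,\mathbb P\{D_i=c_i\}.$$
By Lemma 5.3 and $P_k\le\kappa(1-A_k)$, the last term is at most $p\kappa\,\mathbb E\min\{c_i,D_i\}$. Proposition 3.1 now gives $\mathsf{opt}^{\sf det}\le(1+p\kappa)\,\mathsf{rev}(\mu)+\mathsf{gap}(\mu)$.

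*A Family of Local Optima.* Assume that $p<1$, and take $v$ large enough that $\xi=v/(1+v)>p$. All inventories equal $c$. Each time period has its own customer type, which arrives with probability $p/\xi$. Otherwise, a customer who buys nothing arrives. The type follows a multinomial logit model with weight $v$ for each product that it considers, zero for other products and one for not purchasing. So a considered product, offered alone, is demanded with probability exactly $p$.

We assign each time period to one considered product, and $\mu$ offers only that product. A product with revenue $r$ and $k$ assigned time periods has adjusted revenue $ru_{k-1}$ in those time periods and $ru_k$ in the others.

Suppose that, in every time period, the adjusted revenue of each other considered product is at most $\xi$ times that of the assigned product. Then $\mu$ is locally-optimal. To see this, let $a$ be the adjusted revenue of the assigned product. Offered alone, it has adjusted value $\xi a$. Adding $l$ other considered products gives at most $(va+lv\xi a)/(1+v+lv)=\xi a$. Assortments without the assigned product also give at most $\xi a$. The claim follows from (1).

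*Tightness against the Optimal Policy.* We can choose an optimal $w$ with $\sum_kw_kA_k=\sum_kw_kP_k=1-\rho$. If the first sum is smaller, then mix $w$ with the point mass at $0$ until the sums agree. If the second is smaller, then mix it with the point mass at $K$, using (10). Neither step decreases the smaller sum. Let $U=\sum_kw_ku_k$.

Fix large integers $L$ and $N$. A *pool* of size $y$ and value $h$ contains, for each $k$ with $w_k>0$, exactly $\lfloor Nyw_ku_k/(cU)\rfloor$ products of class $k$. Each of them has revenue $h/u_k$ and $k$ assigned time periods. Up to $O(1)$ as $N\to\infty$, the pool holds $Ny$ units worth $Nyh/U$ in total. A fraction $w_k$ of this worth is in class $k$, so $\mu$ earns $\rho Nyh/U+O(1)$ from the pool.

Generation $0$ is one pool with $y=h=1$. Each pool of generation $\ell<L$ has, for each of its classes $k\ge1$, a child pool in generation $\ell+1$ with
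$$y'=\frac{y\,w_ku_k\,kp}{cU},\qquad h'=\frac{\xi\,h\,u_{k-1}}{u_k}.$$
The customers assigned to the class $k$ products also consider all products of this child pool. For them, these products have adjusted revenue $h'$, so $\mu$ is locally-optimal. By (9) and the choice of $w$, the sum of $y'h'$ over the children of a pool is
$$\frac{\xi yh}{U}\sum_kw_k(u_k+P_k-A_k)=\xi yh.$$
Thus, $\mathsf{rev}(\mu)=\rho\frac NU\sum_{\ell=0}^L\xi^\ell+O(1)$.

Consider the adaptive policy that offers each customer one in-stock product from her child pool, whenever there is one. A child pool has $Ny'-O(1)$ units and is offered in $Ny'/p-O(1)$ time periods. Its expected number of unsold units is therefore $O(\sqrt N)$. Hence $\mathsf{opt}\ge\frac NU\sum_{\ell=1}^L\xi^\ell-O(\sqrt N)$. Letting $N$, then $v$, then $L$ tend to infinity gives the ratio $\rho$.

*Tightness against the Best Sampling-Based Policy.* Let $k$ attain $\kappa$, and set $g=u_{k-1}/u_k\ge1$. Generation $\ell=0,\dots,L$ has $\lfloor Ng^{-\ell}\rfloor$ products, each with revenue $(\xi g)^\ell$ and $k$ assigned time periods. A customer assigned to generation $\ell<L$ also considers all of generation $\ell+1$. She also considers a private product with revenue $\xi(\xi g)^\ell u_{k-1}$ and no assigned time periods. All these alternatives have adjusted revenue $\xi(\xi g)^\ell u_{k-1}$, so $\mu$ is locally-optimal. It earns $Nf_k\sum_{\ell=0}^L\xi^\ell+O(1)$.

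Another deterministic policy gives each product of generation $\ell+1$ exactly $k$ time periods of generation $\ell$, and offers the private products in the remaining ones. By (9), the time periods of generation $\ell<L$ then earn
$$N\xi^{\ell+1}\big(f_k+kp(u_{k-1}-u_k)\big)+O(1)=N\xi^{\ell+1}(f_k+pcP_k)+O(1).$$
Since $f_k=c(1-A_k)$, the same limits give the ratio $1/(1+p\kappa)$.

Lastly, consider $p=1$, where both constants equal $\frac12$. The class $\mathcal I(c,1)$ contains $\mathcal I(c,p')$ for all $p'<1$. For the parameter $p'$, both $P_K$ and $\kappa$ are at least $(p')^c$. So both ratios tend to $\frac12$ as $p'\to1$. ∎

The policies in these instances offer single products. The bounds therefore remain tight when sold-out products are dropped from the assortments.

## 6. Two Ways to Lose Revenue

Both examples are in the setting of Section 4, with one customer type and $\phi_i(S)=1/(1+|S|)$ for $i\in S$. In each, $x^*$ is a non-degenerate basic solution. Its two assortments are the only ones with zero reduced cost, and the only binding product has $\alpha_1=0.1$. So the hypothesis of Corollary 4.2(c) holds. Let $\mu$ be the output of the support method applied to $\mu^{\sf LP}$.

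**Proposition 6.1 (Searching Beyond the Support).** *There is an instance on which the global method, applied to $\mu^{\sf LP}$, earns $\Omega(\sqrt T)$ less than the support method.*

*Proof.* Take $r=(20,9,8)$ and $b=(\frac5{12},1,1)$. Then $\beta=(2,0,0)$, and $x^*$ splits evenly between $\{1\}$ and $\{1,2\}$. The full assortment has reduced cost $9-\frac{35}4=\frac14$.

During the first $\theta\sqrt T$ time periods of the pass, $Q_1$ stays within $\theta\sqrt T$ of $c_1$, while $\sigma_1$ has order $\sqrt T$. By (2) and (5), the adjusted revenues are within $O(\theta+1/\sqrt T)$ of $(10,9,8)$. At these revenues, the full assortment is the unique optimum. So, for a small fixed $\theta>0$ and large $T$, the global method selects it in all these time periods.

The output $\nu$ is deterministic with regret $O(\sqrt T)$. By the proof of Corollary 4.2(c), $\Lambda(\nu)=\Lambda(\mu)+O(1)$. Lemmas 4.3 and 4.4(i) and Theorem 4.1 give $\mathsf{reg}(\nu)\ge\mathsf{reg}(\mu)+\theta\sqrt T/4-O(1)$. ∎

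On this instance, $\mu^{\sf LP}$ has regret $20\sqrt{35T/144}\,\psi(\frac12)\approx3.93\sqrt T$, up to $O(1)$. The support method lowers it to $20\sqrt{17T/72}\,\psi(0.1)\approx1.71\sqrt T$, which is the best possible for a sampling-based inventory-agnostic policy.

The *inventory-aware counterpart* of a policy removes sold-out products from each assortment. It earns at least $\mathsf{rev}(\mu)$ by Proposition 5.1 of Fadin and Topaloglu (2026), so our lower bounds on revenue apply to it. The ranking of two policies, however, need not carry over to their counterparts.

**Proposition 6.2 (Inventory-Aware Execution).** *There is an instance on which the inventory-aware counterpart of $\mu$ earns $\Omega(\sqrt T)$ less than that of $\mu^{\sf LP}$.*

*Proof.* Take $r=(10,18)$ and $b=(\frac16,1)$. Then $\beta=(1,0)$, $Z=9T+c_1$, and $x^*$ splits evenly between $\{2\}$ and $\{1,2\}$. Product 2 is always in stock, so both counterparts offer only these two assortments. Each assortment earns $9$ per time period at the revenues $r-\beta$. Hence each counterpart earns $9T+\mathbb E\min\{c_1,D_1\}$ and has regret $\mathbb E(c_1-D_1)^+$.

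For $\mu^{\sf LP}$, this regret is $\sqrt{5T/36}\,\psi(\frac12)+O(1)\approx0.149\sqrt T$. For $\mu$, we have $\sigma_1^2=\frac23Q_1$, so $\sigma_1=\sqrt T/3+O(1)$ by (4). Let $z=(Q_1-c_1)/\sigma_1$. Theorem 4.1, Lemma 4.3 and (7) give $G_{0.1}(z)\to\psi(0.1)$. By strict convexity of $G_{0.1}$, $z$ tends to $z^*=\Phi^{-1}(0.1)$. By (5), the regret of the counterpart is $\frac13G_1(z^*)\sqrt T+o(\sqrt T)\approx0.443\sqrt T$. ∎

Here de-randomization holds back demand for the scarce product to avoid lost sales, but inventory-aware execution would have avoided them anyway.
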